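\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,latexsym}
\usepackage{algorithm}

\newcommand{\K}{{\mathcal K}}
\newcommand{\T}{{\mathcal T}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\B}{{\mathcal B}}
\newcommand{\E}{{\mathcal E}}
\newcommand{\Cons}{{\sf Cons}}
\newcommand{\on}{{\sf on}}
\newcommand{\wit}{{\sf wit}}
\newcommand{\coef}{{\sf coef}}
\newcommand{\ov}{\overline}
\newcommand{\Proof}{\noindent{\em Proof:}\ }
\newcommand{\QED}{\hspace*{\fill}$\Box$\par\medskip}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}

\begin{document}

\title{\bf Local Theory Extensions:\\ Recognition, Synthesis and the Finite Cover Property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we determine the base theories over which the locality of a theory extension can be decided. We consider extensions by finitely many flat and linear clauses in which every variable occurs below an extension function. Over a decidable base theory with quantifier elimination, locality is decidable if and only if the theory does not have Keisler's finite cover property and the bounds witnessing this are computable. A similar characterization holds for every $\forall\exists$ base theory. It follows that locality is decidable over equality, term algebras, acyclic lists, rational vector spaces and algebraically closed fields, and $\Pi^0_1$-complete over real and Presburger arithmetic. Over the reals it is decidable for axioms which are convex in the function values. For such axioms we also compute the weakest constraint on constant and functional parameters under which the extension is local, provided that no extension term occurs below a parameter.
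\end{abstract}

\section{Introduction}

Many verification problems reduce to the satisfiability of a ground formula $G$ in an extension $\T_0 \cup \K$ of a base theory $\T_0$ with universally quantified axioms $\K$ for new functions. The extension is {\em local} if it always suffices to instantiate $\K$ with the terms which already occur in $G$. The methods of Sofronie-Stokkermans for verifying parametric systems and for synthesizing constraints on their parameters \cite{source} rest on this property. They assume that the data type axioms, the invariants and the updates define local extensions. These assumptions are justified by a catalogue of extensions whose locality was proved by hand. Later work on invariant generation and on families of hybrid automata relies on locality in the same way \cite{peuter,marohn}.

The first problem we consider is to {\em recognize} locality: given $\K$, decide whether $\T_0 \subseteq \T_0 \cup \K$ is local. We assume throughout that $\K$ is a finite set of flat and linear clauses in which all variables occur below extension functions. For such clauses we characterize the $\forall\exists$ base theories over which the problem is decidable (Theorem~\ref{thm:main}). The answer depends on {\em Helly numbers}. The Helly number of a formula $\varphi(y;\ov z)$ is the least $k$ such that every unsolvable finite system of instances of $\varphi$ has an unsolvable subsystem with at most $k$ members.

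\begin{quote}
{\em Over a decidable base theory with quantifier elimination, locality is decidable if and only if the Helly numbers of its formulae are finite and computably bounded.}
\end{quote}

\noindent
The existence of a formula with infinite Helly number is the {\em finite cover property}, which Keisler introduced in order to study ultrapowers \cite{keisler}. We obtain decision procedures for locality over equality, free unary symbols, term algebras, acyclic lists, rational vector spaces and algebraically closed fields. Over ordered arithmetic the problem is $\Pi^0_1$-complete, already for unary functions and axioms with two variables. Hence no effective list of sound criteria covers all local extensions of the reals. We can nevertheless decide locality over the reals if the axioms are convex in the function values. This class contains all combinations of monotonicity, boundedness, convexity and slope conditions, with arbitrary semialgebraic guards on the arguments.

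The second problem is to {\em synthesize} the side conditions for locality. Here $\K$ contains constant and functional parameters, which are not applied to extension terms, and we ask for the weakest constraint on them under which the extension is local. For a base theory with quantifier elimination we prove that such a constraint exists for every $\K$ if and only if the theory does not have the finite cover property (Theorem~\ref{thm:exists}). Whenever the Helly numbers needed for a given $\K$ can be bounded and $\T_0$ is decidable, the constraint is a computable universal formula. In particular this holds for convex axioms over the reals.

Locality goes back to McAllester and Givan \cite{mcallester,givan}. They gave methods for recognizing subclasses of local Horn rule sets, and proved that locality of such rule sets is undecidable in general. Ganzinger \cite{ganzinger} related locality to the embeddability of partial algebras. For theory extensions this link is due to Sofronie-Stokkermans \cite{cade05}, and it was extended to $\Psi$-locality in \cite{tacas08,ijcar10}; our Lemma~\ref{lem:ext} is a one-step form of it. Saturation can establish locality or produce a local axiomatization \cite{basin,horbach}, but it need not terminate. Extending a function one point at a time by means of Helly's theorem is a classical technique \cite{dgk}, and Rubbens and Hendrickx \cite{rubbens} use one-point extensibility to study interpolation conditions in optimization. We are not aware of an earlier characterization of the base theories over which locality is decidable.

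\smallskip
\noindent
{\bf Structure of the paper.} Section~\ref{sec:prelim} contains the definitions. In Section~\ref{sec:test} we derive a test for locality from bounds on Helly numbers. In Section~\ref{sec:main} we show that such bounds are also necessary for decidability. Section~\ref{sec:cases} applies these results to base theories used in verification, and Section~\ref{sec:param} treats parameters. Section~\ref{sec:concl} discusses the scope of the results.

\subsection{Idea}

Three examples show the role of Helly numbers.

\begin{example}\label{ex:inv}
{\em Let $\T_0$ be the theory of equality, and let $\K = \{ f(x) = x' \rightarrow f(x') = x \}$ state that $f$ is an involution. The table $f(a) = c$, $f(b) = c$, with $a,b,c$ distinct, violates no instance of $\K$. It cannot be extended to $c$, since the value $y$ of $f(c)$ would have to satisfy $y = a$ and $y = b$. So the extension is not local.

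Over equality all obstructions are small. Each instance of an axiom either confines the new value to a few elements or excludes a few elements. If no value is possible, then some instance is of the first kind, and a few further instances exclude the remaining candidates. It is therefore enough to examine tables of bounded size.}
\end{example}

\begin{example}\label{ex:tank}
{\em The water level $L$ in a tank changes with rate at most $\lambda$ and stays between two time-dependent bounds:
\[ \K = \{\ |L(t) - L(t')| \leq \lambda\, |t - t'|, \quad {\sf lo}(t) \leq L(t) \leq {\sf hi}(t)\ \}. \]
Each instance confines a new value of $L$ to an interval. If finitely many intervals have no common point, then two of them are disjoint. So tables with two entries suffice. We will see that the extension is local exactly when the assumptions on the parameters entail that ${\sf lo} \leq {\sf hi}$ and that both bounds are $\lambda$-Lipschitz.}
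\end{example}

\begin{example}\label{ex:chain}
{\em Suppose that an axiom can exclude an interval. The conditions
\[ y \geq 0, \quad y \notin [0,1), \quad y \notin [1,2), \quad \dots, \quad y \notin [n-1,n), \quad y < n \]
have no common solution, and none of them can be omitted. An obstruction must now contain an entire chain: if a link is missing, the new value can be placed in the gap. In this way the failure of locality expresses that every link has a successor, and further axioms can require the chain to encode a computation. We will show that every formula with infinite Helly number has this effect, whether or not an order is present.}
\end{example}

\section{Theories and theory extensions}\label{sec:prelim}

\subsection{Existentially closed models}

Let $\Pi_0$ be a computable, possibly many-sorted, signature with equality, and let $\T_0$ be a set of $\Pi_0$-sentences. All sorts are non-empty. A model $\A$ of $\T_0$ is {\em existentially closed} if every quantifier-free formula with coefficients in $\A$ which has a solution in some model $\B \supseteq \A$ of $\T_0$ has a solution in $\A$. We denote the class of these models by $\E$.

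We call $\T_0$ a {\em $\forall\exists$ theory} if it can be axiomatized by $\forall\exists$ sentences. We use the following standard facts \cite[Chapter~8]{hodges}.
\begin{itemize}
\item Every model of a $\forall\exists$ theory embeds into a member of $\E$.
\item A model complete theory, in particular a theory with quantifier elimination, is a $\forall\exists$ theory, and $\E$ consists of all its models.
\item If a $\forall\exists$ theory has a model companion, then $\E$ is the class of models of the companion.
\end{itemize}
For example, $\E$ consists of the infinite sets for the theory of equality, and of the algebraically closed fields for the theory of fields. If a decidable theory has quantifier elimination, then quantifier-free equivalents can be computed by search.

\subsection{Extensions and their locality}

Let $\Sigma_1$ be a finite set of new function symbols of positive arity, the {\em extension functions}. A term which starts with one of them is an {\em extension term}.

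\begin{definition}\label{def:ext}
An {\em extension axiom} is a sentence
\begin{equation}\label{eq:axiom}
\forall \ov x_1 \dots \ov x_n\ \psi(\ov x_1, f_1(\ov x_1), \dots, \ov x_n, f_n(\ov x_n)),
\end{equation}
where $n \geq 1$, $\psi$ is a quantifier-free $\Pi_0$-formula, $f_1,\dots,f_n \in \Sigma_1$ need not be distinct, and all variables in $\ov x_1,\dots,\ov x_n$ are distinct. From now on $\K$ denotes a finite set of extension axioms.
\end{definition}

A flat and linear clause in the sense of \cite{source}, with all variables below extension functions, has this form. Conversely, we can bring $\psi$ into clause form and add the false literals $f_i(\ov x_i) \neq f_i(\ov x_i)$ to each clause. This gives clauses of that kind with the same instances. The two formats are therefore interchangeable.

\begin{definition}
A {\em closure scheme} $\Psi$ assigns to every $f \in \Sigma_1$ a finite set $\Psi_f(\ov x)$ of extension terms in the variables $\ov x$, such that $f(\ov x) \in \Psi_f(\ov x)$, and $\Psi_g(\ov s) \subseteq \Psi_f(\ov x)$ for every extension subterm $g(\ov s)$ of a member of $\Psi_f(\ov x)$. The scheme is {\em trivial} if $\Psi_f(\ov x) = \{ f(\ov x) \}$ for all $f$. It is {\em unnested} if in its terms no extension function occurs below another one.
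\end{definition}

A typical unnested scheme is $\Psi_{f_i}(x) = \{ f_1(x),\dots,f_n(x) \}$, which treats $f_1,\dots,f_n$ as one vector-valued function.

Let $G$ be a finite set of ground clauses, possibly containing new constants. We write $\Psi(G)$ for the union of the sets $\Psi_f(\ov t)$, where $f(\ov t)$ ranges over the extension terms in $G$. We write $\K[\Psi(G)]$ for the set of instances of the axioms (\ref{eq:axiom}) in which every $f_i(\ov x_i)$ becomes a member of $\Psi(G)$.

\begin{definition}[\cite{cade05,tacas08}]
$\K$ is {\em $\Psi$-local} over $\T_0$ if, for every such $G$, satisfiability of $\T_0 \cup \K[\Psi(G)] \cup G$ implies satisfiability of $\T_0 \cup \K \cup G$. It is {\em local} if it is $\Psi$-local for the trivial scheme.
\end{definition}

We say that {\em locality is decidable over $\T_0$} if an algorithm decides, given $\Sigma_1$ and $\K$, whether $\K$ is local over $\T_0$. For $\Psi$-locality the closure scheme is also part of the input.

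\subsection{Helly numbers and the finite cover property}

Let $\Delta$ be a finite set of quantifier-free $\Pi_0$-formulae $\delta(\ov y;\ov z)$ with common unknowns $\ov y$. A {\em $\Delta$-system} in a structure $\A$ is a finite family of instances $\delta(\ov y;\ov c)$, with $\delta \in \Delta$ and coefficients $\ov c$ in $\A$. It is {\em unsolvable} if no tuple in $\A$ satisfies all its members, and {\em critical} if it is unsolvable and all its proper subsystems are solvable.

\begin{definition}
The {\em Helly number} $h(\Delta)$ is the least $k \geq 1$ such that every critical $\Delta$-system in every $\A \in \E$ has at most $k$ members, or $\infty$ if there is no such $k$. We write $h(\varphi)$ for $h(\{\varphi\})$. The theory $\T_0$ has the {\em finite cover property} if $h(\varphi) = \infty$ for some quantifier-free formula $\varphi(y;\ov z)$ with a single unknown.
\end{definition}

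For complete theories with quantifier elimination this is Keisler's notion \cite{keisler}. The next lemma gives effective versions of two known reductions, cf.\ \cite[Chapter~II]{shelah}.

\begin{lemma}\label{lem:helly}
\begin{enumerate}
\item[(a)] From $\Delta$ we can compute one quantifier-free formula $\varphi$ with the same unknowns such that $h(\Delta) \leq h(\varphi)$.
\item[(b)] Assume that $\E$ is the class of models of a theory with quantifier elimination. If $h$ is finite on formulae with one unknown, it is finite on all formulae. If moreover this theory is decidable and bounds can be computed for one unknown, they can be computed for any number of unknowns.
\end{enumerate}
\end{lemma}
\Proof (a) Let $\varphi = \bigwedge_j (\ov v_j = \ov v'_j \rightarrow \delta_j(\ov y;\ov z_j))$, where $\delta_j$ ranges over $\Delta$ and $\ov v_j, \ov v'_j$ are new coefficients of the same sorts as $\ov y$. If $\ov y$ can take two values in $\A$, every instance of a $\delta_j$ is equivalent to an instance of $\varphi$. Otherwise critical systems in $\A$ have one member.

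(b) We use induction on the number of unknowns. Given $\varphi(y,\ov y';\ov z)$, let $k$ bound its Helly number when $y$ is regarded as a coefficient. Let $\varphi'(y;\ov z_1,\dots,\ov z_k)$ be a quantifier-free equivalent of $\exists \ov y' \bigwedge_{i \leq k} \varphi(y,\ov y';\ov z_i)$, and let $k'$ bound $h(\varphi')$. Consider an unsolvable $\varphi$-system. For each value of $y$, some $k$ of its members (with repetitions) have no solution $\ov y'$. So the $\varphi'$-system formed from all $k$-tuples of members is unsolvable, and it has an unsolvable subsystem of size at most $k'$. The at most $kk'$ instances of $\varphi$ which occur in this subsystem have no common solution. \QED

\section{A test for locality}\label{sec:test}

\subsection{Partial structures and one-step extensions}

Fix $\K$ and $\Psi$. Let $m \geq 2$ be an upper bound for the numbers $n$ in the axioms (\ref{eq:axiom}) of $\K$.

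Let $\A$ be a $\Pi_0$-structure and $\Psi_f(\ov x) = \{ t_1,\dots,t_d \}$. An {\em $f$-row} is a pair $(\ov a,\ov b)$ of tuples in $\A$, where $\ov b = (b_1,\dots,b_d)$ proposes values for $t_1,\dots,t_d$ at $\ov x = \ov a$. For each $t_j = g(\ov s)$ the row has an {\em entry} $g(\ov c) \mapsto b_j$. Here $\ov c$ is the value of $\ov s$ when $\ov x$ is read as $\ov a$ and every maximal extension subterm $t_l$ is read as $b_l$. For the trivial scheme a row is just one entry $f(\ov a) \mapsto b$.

\begin{definition}
A finite set of rows is {\em consistent} if:
\begin{enumerate}
\item[(C1)] entries with the same function symbol and the same arguments have the same value;
\item[(C2)] for every axiom (\ref{eq:axiom}) in $\K$ and all entries $f_i(\ov c_i) \mapsto b_i$, $i = 1,\dots,n$, not necessarily distinct, $\A \models \psi(\ov c_1,b_1,\dots,\ov c_n,b_n)$.
\end{enumerate}
$\A$ has the {\em extension property} if for every consistent set $R$, every $f \in \Sigma_1$ and every argument $\ov a$ in $\A$, there is an $f$-row $(\ov a,\ov b)$ in $\A$ such that $R \cup \{ (\ov a,\ov b) \}$ is consistent.
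\end{definition}

Consistent sets describe the weak partial models of \cite{source} in which the extension functions have finite domains. Once the function symbols of the rows $r_1,\dots,r_n$ are fixed, their consistency is expressed by a computable quantifier-free $\Pi_0$-formula $\Cons(r_1,\dots,r_n)$. A set of rows is consistent iff all its subsets with at most $m$ rows are consistent.

\begin{lemma}\label{lem:ext}
Let $\T_0$ be an arbitrary theory.
\begin{enumerate}
\item[(a)] If $\T_0 \cup \K[\Psi(G)] \cup G$ has a model whose $\Pi_0$-reduct has the extension property, then $\T_0 \cup \K \cup G$ is satisfiable.
\item[(b)] Assume that $\K$ is $\Psi$-local over $\T_0$. Let $R$ be a consistent set in a model $\A$ of $\T_0$, let $f \in \Sigma_1$ and let $\ov a$ be in $\A$. Then $R$ can be extended consistently by an $f$-row $(\ov a,\ov b)$ in some model $\B \supseteq \A$ of $\T_0$.
\end{enumerate}
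\end{lemma}
\Proof (a) Let $\mathcal M$ be the model and $\A$ its reduct. Evaluation in $\mathcal M$ gives an $f$-row for every extension term $f(\ov t)$ in $G$. The entries of these rows record the values of the terms in $\Psi(G)$, so (C1) holds. Since the variables in (\ref{eq:axiom}) are distinct, every choice of entries in (C2) comes from an instance in $\K[\Psi(G)]$. Hence these rows form a consistent set $R$.

Skolemize $\T_0$, and expand $\A$ to a model of the resulting universal theory $\T_0^{\sf sk}$. By Herbrand's theorem it suffices to satisfy $G$ together with an arbitrary finite set $S$ of ground instances of $\T_0^{\sf sk} \cup \K$. We go through the extension terms of these instances from the inside out. For each term $f(\ov t)$ we evaluate $\ov t$ using the entries obtained so far, and we add an $f$-row with this argument by the extension property. This gives a consistent set $R' \supseteq R$. Interpret the extension functions by any total functions on $\A$ which contain the entries of $R'$. The terms of $G$ keep their values, so $G$ holds. The instances of $\K$ in $S$ hold by (C2), and those of $\T_0^{\sf sk}$ hold in the expansion of $\A$.

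(b) Let $D$ consist of the diagram of $\A$ and of the equations $t_j(\ov a') = b'_j$ for all rows $(\ov a',\ov b')$ in $R$. Interpret the extension functions on $\A$ by total functions containing the entries of $R$. By induction on terms this gives a model of $D$. Let $G \subseteq D$ be finite. By the definition of closure schemes, every member of $\Psi(G)$ is one of the terms $t_j(\ov a')$. Hence this model satisfies $\K[\Psi(G)]$, by (C2). By $\Psi$-locality and compactness, $\T_0 \cup \K \cup D$ has a model $\B$, and we may assume that it contains $\A$. Let $\ov b$ list the values of the terms of $\Psi_f(\ov a)$ in $\B$. All entries of $R \cup \{ (\ov a,\ov b) \}$ agree with the functions of $\B$, so this set is consistent. \QED

\begin{theorem}\label{thm:ec}
Let $\T_0$ be a $\forall\exists$ theory. Then $\K$ is $\Psi$-local over $\T_0$ iff every $\A \in \E$ has the extension property.
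\end{theorem}
\Proof If $\K$ is $\Psi$-local and $\A \in \E$, then the formula $\Cons((\ov a,\ov y),R)$ has a solution in an extension of $\A$ by Lemma~\ref{lem:ext}(b), and hence in $\A$. Conversely, take a model of $\T_0 \cup \K[\Psi(G)] \cup G$. Embed its reduct into a member of $\E$ and extend the functions in $\Sigma_1$ arbitrarily. Ground formulae remain true, so Lemma~\ref{lem:ext}(a) applies. \QED

\subsection{Bounding the size of obstructions}

The {\em sections} of $\K$ for $f$ are the formulae $\Cons((\ov x,\ov y),r_1,\dots,r_j)$, where $(\ov x,\ov y)$ is an $f$-row of variables, $0 \leq j < m$, and $r_1,\dots,r_j$ are rows of variables for any choice of function symbols. We regard $\ov y$ as the unknowns and all other variables as coefficients. Let $\Delta_f$ be the finite set of these formulae.

For $N \geq 0$, let $\Lambda_N$ be the conjunction of the sentences
\begin{equation}\label{eq:lambda}
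\forall r_1 \dots r_n\, \forall \ov x\ \big(\Cons(r_1,\dots,r_n) \rightarrow \exists \ov y\ \Cons((\ov x,\ov y),r_1,\dots,r_n)\big)
\end{equation}
for all $0 \leq n \leq N$ and all choices of function symbols for the rows. A structure has the extension property iff it satisfies every $\Lambda_N$.

\begin{theorem}\label{thm:test}
Let $\T_0$ be a $\forall\exists$ theory, and assume that $h(\Delta_f) \leq k$ for all $f \in \Sigma_1$. Then a structure $\A \in \E$ has the extension property iff $\A \models \Lambda_{k(m-1)}$. Thus $\K$ is $\Psi$-local iff $\Lambda_{k(m-1)}$ holds in all members of $\E$.
\end{theorem}
\Proof Suppose that a consistent set $R$ cannot be extended by an $f$-row with argument $\ov a$. The formulae $\Cons((\ov a,\ov y),R_0)$, for $R_0 \subseteq R$ with $|R_0| < m$, then form an unsolvable $\Delta_f$-system. It has an unsolvable subsystem with at most $k$ members. These involve at most $k(m-1)$ rows of $R$, and those rows refute $\Lambda_{k(m-1)}$. The converse is immediate, and the last claim follows from Theorem~\ref{thm:ec}. \QED

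\begin{algorithm}[t]
\caption{Recognizing $\Psi$-locality over a $\forall\exists$ theory $\T_0$}\label{alg:test}
\begin{tabular}{ll}
{\bf Input:} & A finite set $\K$ of extension axioms and a closure scheme $\Psi$.\\
{\bf Task:} & Decide whether $\K$ is $\Psi$-local over $\T_0$.\\
\hline
\end{tabular}
\begin{description}
\item[Step 1:] Compute the sections $\Delta_f$ for all $f \in \Sigma_1$.
\item[Step 2:] Compute a common bound $k$ for the Helly numbers $h(\Delta_f)$.
\item[Step 3:] Construct the sentence $\Lambda_{k(m-1)}$.
\item[Step 4:] Answer ``yes'' iff this sentence holds in all existentially closed models of $\T_0$.
\end{description}
\end{algorithm}

The resulting procedure is Algorithm~\ref{alg:test}. It is correct whenever Steps 2 and 4 can be carried out.

\section{Base theories over which locality is decidable}\label{sec:main}

For the trivial scheme, Steps 4 and 2 are effective under the following assumptions.
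\begin{description}
\item[Assumption Dec($\T_0$):] It is decidable whether a sentence $\forall \ov x\, \exists y\, \varphi$, with $\varphi$ quantifier-free, holds in all members of $\E$.
\item[Assumption Helly($\T_0$):] From every quantifier-free formula $\varphi(y;\ov z)$ with one unknown one can compute a finite upper bound for $h(\varphi)$.
\end{description}
We now show that these assumptions are necessary for the existence of any decision procedure.

\begin{theorem}\label{thm:main}
Let $\T_0$ be a $\forall\exists$ theory. Locality of finite sets of extension axioms is decidable over $\T_0$ if and only if {\bf Dec}$(\T_0)$ and {\bf Helly}$(\T_0)$ hold.

If $\T_0$ has the finite cover property, then the problem is $\Pi^0_1$-hard, even for axioms with two extension terms. Under {\bf Dec}$(\T_0)$ it belongs to $\Pi^0_1$.
\end{theorem}

\subsection{Encoding finite structures in obstructions}

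Fix a quantifier-free formula $\varphi(y;\ov z)$, where $y$ has sort $\sigma$. In a critical system each member has a {\em witness}, an element which satisfies all the other members. We record a member together with its witness. A {\em node} is a tuple $u = (\wit(u),\coef(u))$ of the same sorts as $(y,\ov z)$.

The structures to be encoded are described by a {\em specification} $\theta$. It consists of a number $n$, a finite set $Q$ of labels, and formulae $\theta_{q,q'}(\ov u,\ov u')$ for $q,q' \in Q$. Here $\ov u = (u_0,\dots,u_n)$, $\ov u' = (u'_0,\dots,u'_n)$, and $\theta_{q,q'}$ is a Boolean combination of equations between these nodes.

A {\em $\theta$-structure} is a finite non-empty set $V$ in which every $v$ has a label $q(v) \in Q$ and a tuple $\ov v = (v,v_1,\dots,v_n) \in V^{n+1}$, such that $\theta_{q(v),q(v')}(\ov v,\ov v')$ holds for all $v,v' \in V$.

We introduce extension functions $f_q(o,\ov u)$ for $q \in Q$, and $g(o)$. The variable $o$ and the values of these functions have sort $\sigma$. We abbreviate $f_q(o,\ov u) \neq o$ by $\on_q(o,\ov u)$, and we call an entry of $f_q$ {\em active} if it satisfies this condition. Let $\K(\varphi,\theta)$ consist of the following axioms, for all $q,q' \in Q$:
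\begin{align}
\on_q(o,\ov u) \wedge \on_{q'}(o',\ov u') &\ \rightarrow\ \theta_{q,q'}(\ov u,\ov u'), \tag{K1}\\
\on_q(o,\ov u) \wedge \on_{q'}(o',\ov u') &\ \rightarrow\ \bigwedge_{i=0}^{n} \big(u_i \neq u'_0 \rightarrow \varphi(\wit(u_i);\coef(u'_0))\big), \tag{K2}\\
\on_q(o,\ov u) &\ \rightarrow\ \varphi(g(o');\coef(u_0)). \tag{K3}
\end{align}

\begin{lemma}\label{lem:gadget}
Let $\T_0$ be a $\forall\exists$ theory.
\begin{enumerate}
\item[(a)] If $\K(\varphi,\theta)$ is not local, then there is a $\theta$-structure $V$ with $|V| \leq h(\varphi)$.
\item[(b)] Let $p \geq 2$. If there are a $\theta$-structure with $p$ elements and a critical $\varphi$-system with $p$ members in some $\A \in \E$, then $\K(\varphi,\theta)$ is not local.
\end{enumerate}
\end{lemma}
\Proof (a) By Theorem~\ref{thm:ec} some consistent set $R$ in some $\A \in \E$ cannot be extended to a certain argument. This argument has no entry yet. It is not an argument of any $f_q$, because the new entry $f_q(o,\ov u) \mapsto o$ makes the premises of all new instances false. So it is an argument of $g$.

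Let $V$ be the set of the first nodes $u_0$ of the active entries of $R$. The function $g$ occurs only in (K3), so the system
\begin{equation}\label{eq:system}
\varphi(y;\coef(v)), \qquad v \in V,
\end{equation}
is unsolvable. In particular $V \neq \emptyset$.

Every node $u_i$ of an active entry belongs to $V$. Otherwise $u_i \neq v$ for all $v \in V$, and by (K2) the element $\wit(u_i)$ would solve (\ref{eq:system}). Now choose, for each $v \in V$, one active entry with first node $v$. By (K1) the labels and tuples of these entries make $V$ a $\theta$-structure. Finally, by (K2) with $i = 0$, the element $\wit(v)$ satisfies all members of (\ref{eq:system}) with index different from $v$. Hence (\ref{eq:system}) is critical and $|V| \leq h(\varphi)$.

(b) Let $\ov c_1,\dots,\ov c_p$ be the coefficients of the critical system, and let $b_i$ satisfy all members except the $i$-th. Then $\varphi(b_i;\ov c_j)$ holds iff $i \neq j$, so the $b_i$ are distinct. Identify the elements of the $\theta$-structure with the $p$ nodes $(b_i,\ov c_i)$. Let $R$ consist of the entries $f_{q(v)}(b_1,\ov v) \mapsto b_2$ for all these nodes $v$. The entries are active, have distinct arguments, and satisfy (K1) and (K2). There is no entry for $g$, so $R$ is consistent. By (K3) a value for $g(b_1)$ would solve the critical system. So $\A$ does not have the extension property. \QED

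\subsection{Proof of the characterization}

We use the periodic domino problem. An instance consists of a finite set $Q$ and two relations ${\sf Hor},{\sf Ver} \subseteq Q^2$. A {\em periodic tiling} is a map $\tau : ({\mathbb Z}/e{\mathbb Z})^2 \rightarrow Q$, for some $e \geq 1$, such that $(\tau(i,j),\tau(i+1,j)) \in {\sf Hor}$ and $(\tau(i,j),\tau(i,j+1)) \in {\sf Ver}$ for all $i,j$. The existence of a periodic tiling is $\Sigma^0_1$-complete \cite{gurevich}.

\medskip
\noindent{\em Proof of Theorem~\ref{thm:main}:}
(1) For the trivial scheme every sentence (\ref{eq:lambda}) is equivalent to one of the form $\forall \ov x\, \exists y\, \varphi$. Under {\bf Dec}$(\T_0)$ we can therefore test each $\Lambda_N$, and locality belongs to $\Pi^0_1$ by Theorem~\ref{thm:ec}. If {\bf Helly}$(\T_0)$ also holds, Lemma~\ref{lem:helly}(a) provides the bound in Step~2, and Algorithm~\ref{alg:test} decides locality.

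\smallskip
(2) Assume that $h(\varphi) = \infty$. Given $(Q,{\sf Hor},{\sf Ver})$, let $n = 3$ and let $\theta_{q,q'}$ be
\[ \big(u'_0 = u_1 \rightarrow (q,q') \in {\sf Hor} \wedge u'_2 = u_3\big) \ \wedge\ \big(u'_0 = u_2 \rightarrow (q,q') \in {\sf Ver} \wedge u'_1 = u_3\big), \]
where the conditions on $(q,q')$ stand for their truth values.

In a $\theta$-structure, the maps $r(v) = v_1$ and $s(v) = v_2$ satisfy $s(r(v)) = v_3 = r(s(v))$. Since $V$ is finite, there is $e \geq 1$ with $r^{2e} = r^e$ and $s^{2e} = s^e$. For any $v \in V$, the map $\tau(i,j) = q(r^{e+i} s^{e+j}(v))$, for $i,j \geq 0$, has period $e$ in both arguments and defines a periodic tiling.

Conversely, a periodic tiling gives a $\theta$-structure on $({\mathbb Z}/e{\mathbb Z})^2$, in which $v_1,v_2,v_3$ are the right, upper and upper right neighbors of $v$. We can add a new element $v^*$ with the label of an old element $v$ and with the tuple $(v^*,v_1,v_2,v_3)$. This preserves $\theta$, since $v^*$ is not a neighbor of any element. So there are $\theta$-structures of all sufficiently large sizes.

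Since $h(\varphi) = \infty$, there are arbitrarily large critical systems. By Lemma~\ref{lem:gadget}, $\K(\varphi,\theta)$ is local iff there is no periodic tiling. This proves $\Pi^0_1$-hardness.

\smallskip
(3) Assume that locality is decidable. A structure has the extension property for the single axiom $\forall \ov x\, \varphi(\ov x,f(\ov x))$ iff it satisfies $\forall \ov x\, \exists y\, \varphi(\ov x,y)$. (If $\ov x$ is empty, we add a dummy variable.) So {\bf Dec}$(\T_0)$ follows from Theorem~\ref{thm:ec}.

By (2), every $\varphi(y;\ov z)$ has a finite Helly number. It remains to compute it. For $k \geq 1$ let $\theta^k$ be the specification with one label and $n = k$ which states that $u_0,\dots,u_k$ are pairwise distinct. There is a $\theta^k$-structure with $p$ elements iff $p > k$. By Lemma~\ref{lem:gadget}, $\K(\varphi,\theta^k)$ is local iff $h(\varphi) \leq k$. Testing $k = 1,2,\dots$ yields $h(\varphi)$, so {\bf Helly}$(\T_0)$ holds. \QED

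\begin{corollary}\label{cor:qe}
Let $\T_0$ be a decidable theory with quantifier elimination. For finite sets of extension axioms over $\T_0$ the following are equivalent:
\begin{enumerate}
\item[(1)] Locality is decidable.
\item[(2)] $\Psi$-locality is decidable, for closure schemes $\Psi$ given in the input.
\item[(3)] {\bf Helly}$(\T_0)$ holds.
\end{enumerate}
\end{corollary}
\Proof Clearly (2) implies (1), and (1) implies (3) by Theorem~\ref{thm:main}. Under (3), Lemma~\ref{lem:helly} makes Step~2 of Algorithm~\ref{alg:test} effective for all closure schemes. Step~4 is effective because $\T_0$ is decidable. \QED

\section{Base theories used in verification}\label{sec:cases}

\subsection{Case 1: Data structures, vector spaces and fields}

A theory is {\em convex} if, whenever a conjunction of literals entails a non-empty disjunction of atoms modulo the theory, it entails one of these atoms. Universal Horn theories are convex, since their models are closed under products. A formula $\alpha(\ov y;\ov z)$ is {\em normal} if in every model of $\T_0$ any two of its instances have equal or disjoint sets of solutions. This notion comes from stability theory, cf.\ \cite{hrushovski}. Conjunctions of normal formulae are normal.

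\begin{lemma}\label{lem:normal}
Let $\T_0$ be convex, and let $\varphi(\ov y;\ov z)$ be a Boolean combination of normal atoms $\alpha_1,\dots,\alpha_s$. Then $h(\varphi) \leq 3 \cdot s!$.
\end{lemma}
\Proof Let $H(0) = 1$ and $H(j) = 1 + j H(j-1)$, so that $H(s) = \sum_{i \leq s} s!/i! \leq 3 \cdot s!$. Let $F$ be an unsolvable $\varphi$-system in $\A \in \E$. We prove the following claim by induction on $s - |J|$.
\begin{quote}
Let $J \subseteq \{1,\dots,s\}$, and let $X$ be defined by a conjunction $\Theta$ containing one instance of each $\alpha_i$ with $i \in J$. Then some subsystem of $F$ with at most $H(s-|J|)$ members has no solution in $X$.
\end{quote}
The case $J = \emptyset$ gives the lemma. We may assume that $X \neq \emptyset$.

Let $\beta_1,\dots,\beta_l$ be those instances of atoms which occur in $F$ and do not hold on all of $X$. There is a point $\ov b \in X$ at which all of them are false. Otherwise, as $\A$ is existentially closed, $\T_0$, the diagram of $\A$ and $\Theta$ would entail $\beta_1 \vee \dots \vee \beta_l$. By compactness and convexity they would entail one $\beta_i$, which would then hold on $X$.

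Some member $\varphi(\ov y;\ov c)$ of $F$ is false at $\ov b$. If $\ov b' \in X$ satisfies this member, then $\ov b$ and $\ov b'$ disagree on some atom $\alpha_i(\ov y;\ov c)$. This atom is among the $\beta$'s, so it is false at $\ov b$ and true at $\ov b'$. Normality gives $i \notin J$. Thus all solutions of $\varphi(\ov y;\ov c)$ in $X$ lie in the $s - |J|$ sets defined by $\Theta \wedge \alpha_i(\ov y;\ov c)$, $i \notin J$. We take this member together with the subsystems which the induction hypothesis provides for these sets. \QED

\begin{theorem}\label{thm:positive}
For finite sets of extension axioms, locality and $\Psi$-locality for closure schemes are decidable over each of the following theories:
\begin{enumerate}
\item[(1)] equality, possibly with finitely many free constants, unary functions and unary predicates;
\item[(2)] vector spaces over ${\mathbb Q}$;
\item[(3)] acyclic lists in the signature $\{ {\sf car},{\sf cdr},{\sf cons} \}$;
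\item[(4)] the theory of the algebra of ground terms over a finite one-sorted signature with a constant and a symbol of positive arity;
\item[(5)] fields, and algebraically closed fields.
\end{enumerate}
\end{theorem}
\Proof Each theory is a $\forall\exists$ theory for which $\E$ is the class of models of a decidable theory. This is classical for (2) and (5). For (1) we use the decidable model completion of the empty theory in a finite signature \cite{jerabek}. Theory (3) is decidable and has quantifier elimination \cite{oppen,ghilardi}. Theory (4) is decidable, and each of its formulae is equivalent to an existential one \cite{comon}. It remains to bound the Helly numbers.

Theories (1)--(3) are universal Horn theories. In (3) the axioms state that ${\sf cons}$ is a bijection with inverse $({\sf car},{\sf cdr})$, and that no non-empty composition of ${\sf car}$ and ${\sf cdr}$ has a fixed point. Theory (4) is convex by the independence of disequations \cite{lassez}. By Lemma~\ref{lem:normal} it suffices to show that all atoms are normal.

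In (1) and (2) every atom is equivalent to one which contains only unknowns, contains only coefficients, or has the form $s(\ov y) = t(\ov z)$. Such atoms are normal. In (3) we cancel selectors applied to ${\sf cons}$, and replace ${\sf cons}(s,t) = u$ by $s = {\sf car}(u) \wedge t = {\sf cdr}(u)$. This turns an equation into a conjunction of atoms as in (1).

In (4) an equation is false or decomposes into equations $v = t$ with $v$ a variable. The value of $t$ determines the values of its variables. Consider two instances of $v = t$ with a common solution $\ov b$. If $v$ is an unknown, their coefficients agree on the variables of $t$. If $v$ is a coefficient, both instances state that the unknowns occurring in $t$ have the same values as in $\ov b$. In either case the instances are equivalent.

In (5), let $D$ be the sum of the degrees in $y$ of the polynomials in $\varphi(y;\ov z)$. Every instance has at most $D$ solutions or at most $D$ non-solutions. Algebraically closed fields are infinite, so an unsolvable system contains an instance of the first kind. At most $D$ further members exclude its solutions. So $h(\varphi) \leq D+1$, and Lemma~\ref{lem:helly} applies. \QED

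\subsection{Case 2: Theories with an order}

The argument in the next proof is Shelah's proof that the order property implies the finite cover property \cite[Chapter~II]{shelah}.

\begin{theorem}\label{thm:order}
Let $\T_0$ be a $\forall\exists$ theory and $\chi(y;\ov z)$ a quantifier-free formula. Assume that for every $n$ some model of $\T_0$ contains $b_1,\dots,b_n$ and $\ov c_1,\dots,\ov c_n$ such that $\chi(b_i;\ov c_j)$ holds iff $j \leq i$. Then locality over $\T_0$ is $\Pi^0_1$-hard.
\end{theorem}
\Proof We may assume that the model belongs to $\E$. The system consisting of $\chi(y;\ov c_1)$, of $\neg\chi(y;\ov c_n)$ and of the implications $\chi(y;\ov c_i) \rightarrow \chi(y;\ov c_{i+1})$, $i < n$, is unsolvable. The element $b_i$ satisfies all members except the $i$-th implication, so every unsolvable subsystem has at least $n-1$ members. By Lemma~\ref{lem:helly}(a), $\T_0$ has the finite cover property. \QED

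With $\chi = (z \leq y)$ this applies to partial orders, dense linear orders and ordered arithmetic. It also applies to a free binary predicate, and to a free binary function $F$ with $\chi = (F(y,z) = z)$; higher arities are treated by repeating an argument. So over finitely many free symbols on one sort, locality is decidable exactly when all arities are at most one.

Decidability is not preserved when theories are combined. For rational vector spaces with one free unary function $F$ we can take $\chi = (F(y+z) = 0)$, $b_i = i$ and $c_j = -j$, where $F$ vanishes exactly on the non-negative rationals.

The axioms $\K(\varphi,\theta)$ use functions with many arguments. Over arithmetic, unary functions suffice.

\begin{theorem}\label{thm:unary}
Over real closed fields, linear rational arithmetic and Presburger arithmetic with congruences, locality is $\Pi^0_1$-complete. This holds even for unary extension functions and axioms which have at most two variables and use only linear arithmetic.
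\end{theorem}
\Proof The three theories are decidable and have quantifier elimination, so the problem is in $\Pi^0_1$. For hardness we use Post's correspondence problem. Let $(p_i,q_i)$ be finitely many pairs of non-empty words over the digits $1,2$. Put $\alpha_i(x) = 3^{|p_i|}x + [p_i]$ and $\beta_i(x) = 3^{|q_i|}x + [q_i]$, where $[w]$ is the value of $w$ in base 3. A non-empty sequence $i_1,\dots,i_n$ is a solution iff $\alpha_{i_n}(\cdots\alpha_{i_1}(1)) = \beta_{i_n}(\cdots\beta_{i_1}(1))$.

We use unary functions $f_i$ and $g$. We write $\on_i(x)$ for $f_i(x) > 0$ and call the corresponding entries active. The axioms are:
\begin{align}
& \on_i(x) \rightarrow x \geq 1, \qquad\quad \on_i(x) \wedge \on_j(x') \rightarrow x \neq x' \quad (i \neq j), \tag{P1}\\
& \on_i(x) \wedge \on_j(x') \wedge x < x' \leq \alpha_i(x) \ \rightarrow\ x' = \alpha_i(x) \wedge f_j(x') = \beta_i(f_i(x)), \tag{P2}\\
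& x = 1 \wedge f_i(x) = 1 \ \rightarrow\ g(x') \geq 1, \tag{P3}\\
& \on_i(x) \ \rightarrow\ g(x') < x \vee g(x') \geq \alpha_i(x), \tag{P4}\\
& \on_i(x) \wedge \alpha_i(x) = \beta_i(f_i(x)) \ \rightarrow\ g(x') < x. \tag{P5}
\end{align}

Suppose that $i_1,\dots,i_n$ is a solution. Let $x_1 = v_1 = 1$, $x_{k+1} = \alpha_{i_k}(x_k)$ and $v_{k+1} = \beta_{i_k}(v_k)$. The $x_k$ are strictly increasing, and the entries $f_{i_k}(x_k) \mapsto v_k$, $k \leq n$, form a consistent set. A value $y$ of $g$ would satisfy $y \geq x_1$ by (P3), hence $y \geq x_n$ by (P4), but $y < x_n$ by (P5). So the extension is not local.

Suppose that there is no solution, and let $R$ be consistent. At a new argument of $f_i$ we choose the value $0$. Consider a new argument of $g$. If $R$ has no entry $f_i(1) \mapsto 1$, the value $0$ is possible by (P1).

Otherwise we start from such an entry and form a chain of active entries $f_{i_k}(x_k) \mapsto v_k$ with $x_{k+1} = \alpha_{i_k}(x_k)$, for as long as possible. The chain ends at some index $n$, and $v_{k+1} = \beta_{i_k}(v_k)$ for $k<n$ by (P2). Put $y = \alpha_{i_n}(x_n)$. By (P1), (P2) and (C1), every active entry with argument at most $y$ belongs to the chain. For these entries (P4) holds since $y \geq \alpha_{i_k}(x_k)$, and the premise of (P5) is false since there is no solution. For all other active entries we have $y < x$. As $y \geq 1$, (P3) holds too. So $y$ is a possible value, and the extension is local by Theorem~\ref{thm:ec}. \QED

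\subsection{Case 3: Real functions with convex constraints on their values}

Theorem~\ref{thm:test} needs bounds only for the sections of the given axioms. It can therefore be used over the reals for a restricted class of axioms. We call a subset of the line an {\em almost-interval} if it differs from a possibly empty interval in finitely many points.

\begin{theorem}\label{thm:real}
Let $\T_0$ be the theory of real closed fields. Each of the following conditions on $\K$ and $\Psi$ is decidable, and under each of them it is decidable whether $\K$ is $\Psi$-local.
\begin{enumerate}
\item[(a)] Every instance of every section defines a convex set. In this case $h(\Delta_f) \leq |\Psi_f| + 1$.
\item[(b)] $\Psi$ is trivial, and every instance of every section defines an almost-interval.
\end{enumerate}
\end{theorem}
\Proof Convexity is a first-order condition. A semialgebraic subset of the line is an almost-interval iff no interior point of its complement lies between two of its own interior points. This is also a first-order condition.

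In case (a) the bound is Helly's theorem: if finitely many convex subsets of ${\mathbb R}^d$ have no common point, then at most $d+1$ of them have none \cite{dgk}. For a fixed number of instances this is a first-order statement, so it holds in all real closed fields.

In case (b), let $D$ bound, for every section, the sum of the degrees in $y$ of its polynomials. Every instance then differs from a possibly empty open interval in at most $D$ points. In an unsolvable system these open intervals have empty intersection, since otherwise the intersection would be infinite. So two of them, possibly equal, are disjoint. The two corresponding instances have at most $2D$ common solutions, and each of these is excluded by one further member. Hence $h(\Delta_f) \leq 2D+2$.

In both cases Algorithm~\ref{alg:test} applies. \QED

Call $\K$ {\em convex in the values} if every axiom defines, for fixed arguments $\ov x_1,\dots,\ov x_n$, a convex set of tuples of function values. If $\Psi$ is unnested, such a $\K$ satisfies (a). Indeed, the arguments of the entries do not depend on $\ov y$, so each section is an intersection of affine subspaces and of preimages of convex sets under affine maps.

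This covers all axioms of the form
\[ \gamma(\ov x_1,\dots,\ov x_n) \ \rightarrow\ \sum_{i=1}^n p_i(\ov x_1,\dots,\ov x_n)\, f_i(\ov x_i)\ \rhd\ p_0(\ov x_1,\dots,\ov x_n), \qquad \rhd \in \{ <,\leq,= \}, \]
with a semialgebraic guard $\gamma$ and polynomials $p_i$. Monotonicity, guarded boundedness, definitions by cases, convexity, and bounds on linear combinations and their slopes \cite[Section~2.6]{source} can all be written in this form. Condition (b) allows us to add axioms such as injectivity. It excludes axiom (P4), which removes a whole interval from the set of possible values.

\section{Parametric extensions}\label{sec:param}

In this section $\T_0$ has quantifier elimination. Let $\Sigma_P$ be a set of further constant and function symbols, the {\em parameters}. A {\em parametric extension} consists of an unnested closure scheme $\Psi$ and a finite set $\K$ of axioms (\ref{eq:axiom}) in which $\psi$ may contain parameters, provided that no extension term occurs below a parameter. The parameters are treated as base symbols.

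\begin{definition}
A $\Pi_0 \cup \Sigma_P$-sentence $\ov\Gamma$ is a {\em weakest locality constraint} for a parametric extension if, for every set $\Gamma$ of $\Pi_0 \cup \Sigma_P$-sentences,
\[ \K \text{ is $\Psi$-local over } \T_0 \cup \Gamma \quad \text{iff} \quad \T_0 \cup \Gamma \models \ov\Gamma. \]
\end{definition}

In the formulae $\Cons((\ov x,\ov y),r_1,\dots,r_n)$ the unknowns $\ov y$ do not occur below parameters. We {\em purify} these formulae by replacing the maximal subterms which start with a parameter by new coefficients. Let $\Delta^0_f$ be the set of purified sections for $f$.

\begin{lemma}\label{lem:param}
A parametric extension is $\Psi$-local over $\T_0 \cup \Gamma$ iff every model of $\T_0 \cup \Gamma$ has the extension property.
\end{lemma}
\Proof We apply Lemma~\ref{lem:ext} to the base theory $\T_0 \cup \Gamma$. Part (a) shows that the condition is sufficient. For necessity, part (b) gives a solution of $\Cons((\ov a,\ov y),R)$ in a model $\B \supseteq \A$. After purification this is a $\Pi_0$-formula with coefficients in $\A$. Since $\T_0$ has quantifier elimination, it has a solution in $\A$. \QED

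\begin{theorem}\label{thm:synth}
Let $\T_0$ have quantifier elimination, and consider a parametric extension with $h(\Delta^0_f) \leq k$ for all $f$. Then it has a universal weakest locality constraint $\Gamma_{\K}$. If $\T_0$ is decidable, $\Gamma_{\K}$ can be computed from $\K$, $\Psi$ and $k$.
\end{theorem}
\Proof In each conjunct of $\Lambda_{k(m-1)}$ we purify, eliminate the quantifiers $\exists \ov y$, and substitute the parametric terms back. These are the steps of the symbol elimination method in \cite[Section~2.8]{source}. The result is a universal sentence $\Gamma_{\K}$ which is equivalent to $\Lambda_{k(m-1)}$ modulo $\T_0$.

In a model of $\T_0$ with any interpretation of the parameters, every $\Delta_f$-system is a $\Delta^0_f$-system. The proof of Theorem~\ref{thm:test} therefore shows that such a model has the extension property iff it satisfies $\Gamma_{\K}$. The claim follows from Lemma~\ref{lem:param}. \QED

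Over real closed fields, the bound $k$ is provided by the proof of Theorem~\ref{thm:real} whenever the purified sections satisfy (a) or (b). This is the case if the axioms are convex in the values for all values of the parametric terms.

\begin{example}
{\em We return to Example~\ref{ex:tank}, with $\Sigma_P = \{ \lambda,{\sf lo},{\sf hi} \}$ and the trivial scheme. Here $m = k = 2$, so $\Gamma_{\K}$ is equivalent to $\Lambda_2$. Given entries $L(t_i) \mapsto b_i$, a value $y$ for $L(t)$ must satisfy
\[ {\sf lo}(t) \leq y \leq {\sf hi}(t), \qquad b_i - \lambda|t-t_i| \leq y \leq b_i + \lambda|t-t_i|. \]
With no entries we obtain ${\sf lo}(t) \leq {\sf hi}(t)$. With one entry, the choices $b_1 = {\sf hi}(t_1)$ and $b_1 = {\sf lo}(t_1)$ show that both bounds must be $\lambda$-Lipschitz. In particular $\lambda \geq 0$. Under these conditions every lower bound for $y$ is at most every upper bound; for bounds from two entries this follows from the triangle inequality. So the weakest locality constraint is
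\[ \forall t,t'\ \big({\sf lo}(t) \leq {\sf hi}(t) \ \wedge\ |{\sf lo}(t) - {\sf lo}(t')| \leq \lambda|t-t'| \ \wedge\ |{\sf hi}(t) - {\sf hi}(t')| \leq \lambda|t-t'|\big). \]
In \cite[Section~2.6]{source} lower bounds are required to be convex and upper bounds to be concave. When the slope of the same function is also bounded, these requirements are neither necessary nor sufficient. For instance, ${\sf lo}(t) = 2t$, ${\sf hi}(t) = 2t+1$ and $\lambda = 1$ give a non-local extension.}
\end{example}

Because $\Gamma_{\K}$ is universal, chains of extensions can be checked level by level.

\begin{corollary}\label{cor:chain}
Let $\T_0$ be decidable with quantifier elimination. Consider a chain $\T_i = \T_{i-1} \cup \K_i$, $i = 1,\dots,n$, in which each $\K_i$ is a parametric extension with the trivial scheme whose parameters are the extension functions of the lower levels. Given finite bounds for the Helly numbers of the purified sections, it is decidable whether all $n$ steps are local.
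\end{corollary}
\Proof Suppose that the first $i-1$ steps have been found to be local. Then ground satisfiability modulo $\T_{i-1}$ reduces to ground satisfiability modulo $\T_0$, by instantiating the axioms and replacing extension terms by constants at each level \cite[Section~2.7]{source}. Step $i$ is local iff $\T_{i-1} \models \Gamma_{\K_i}$. After negation and Skolemization this is a ground problem. \QED

Finally, finite Helly numbers are necessary for the existence of weakest constraints. No assumption on computability is needed here.

\begin{theorem}\label{thm:exists}
Let $\T_0$ have quantifier elimination. Every parametric extension of $\T_0$ has a weakest locality constraint iff $\T_0$ does not have the finite cover property.
\end{theorem}
\Proof If $\T_0$ does not have the finite cover property, we apply Lemma~\ref{lem:helly} and Theorem~\ref{thm:synth}.

Assume now that $h(\varphi) = \infty$ for $\varphi(y;\ov z)$. Let $\ov c$ be a tuple of functional parameters mapping tuples of the sorts of $\ov z$ to tuples of the same sorts. Let $\K$ consist of the axiom
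\[ f(o,\ov z) \neq o \ \rightarrow\ \varphi(g(o');\ov c(\ov z)), \]
with the trivial scheme, where $o$ and $o'$ have the sort of $y$. For $n \geq 1$ let $\Gamma_n$ be the sentence $\forall \ov z_1 \dots \ov z_n\, \exists y \bigwedge_{i \leq n} \varphi(y;\ov c(\ov z_i))$. Every model of $\T_0$ and of all $\Gamma_n$ has the extension property: we choose the value $o$ for a new argument of $f$, and a suitable $\Gamma_n$ provides a value for $g$.

Suppose that $\ov\Gamma$ is a weakest locality constraint. By Lemma~\ref{lem:param} it follows from $\T_0$ and the $\Gamma_n$, hence by compactness from $\T_0$ and a single $\Gamma_k$. So $\K$ is local over $\T_0 \cup \{ \Gamma_k \}$, and all models of this theory have the extension property.

Take a model of $\T_0$ containing a critical $\varphi$-system with $p > k$ members. Interpret $\ov c$ by a map whose range consists of the $p$ coefficient tuples of this system. Then $\Gamma_k$ holds. Since $p \geq 2$, the sort of $y$ has at least two elements. So we can form a consistent set of $p$ entries with $f(o,\ov z) \neq o$, in which $\ov c(\ov z)$ runs through these tuples. This set cannot be extended by a value for $g$, a contradiction. \QED

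\section{Conclusions}\label{sec:concl}

We characterized the $\forall\exists$ base theories over which locality is decidable, for finite sets of flat and linear clauses with all variables below extension functions. Whenever some algorithm decides the problem, Algorithm~\ref{alg:test} does. For base theories with quantifier elimination, the same dividing line, without the requirement of computability, determines whether weakest locality constraints always exist. Ordered arithmetic lies on the negative side. For real functions whose axioms are convex in the values, however, locality can be decided and its side conditions can be computed.

The finite cover property has been used before in computer science, notably by Baldwin and Benedikt in their study of query languages over embedded finite structures \cite{baldwin}. The undecidability theorem of Givan and McAllester \cite{givan} concerns Horn rules over free symbols, without our syntactic restrictions. Under these restrictions, Theorems~\ref{thm:positive} and~\ref{thm:order} locate the boundary for free base symbols between arity one and arity two.

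Two notions used in \cite{source} are not covered by our results. The first is completability on the same support, ${\sf Comp}_f$, which implies locality. The second is $\Psi$-locality for closure operators which build new terms from several given terms. For such operators one new argument can require an unbounded number of new values, and Helly numbers for a fixed tuple of unknowns no longer apply.

\end{document}
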